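# Prime Decomposition and Solvers for Minimal Matrix Factorization Problems with Few Long Columns

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimal problem of rank-$r$ matrix factorization has just enough observed entries to leave finitely many solutions. Call a column *short* if it has $r+1$ observed entries and *long* if it has more. We show that the short columns of any minimal problem split canonically into *primes*, each contributing one equation with full symmetric Galois group. If at most $r+1$ columns are long, these equations account for the whole problem. The number of solutions is then the product of their degrees, and the problem is solvable by radicals exactly when no degree exceeds four, which can be decided in randomized polynomial time. Under the same assumption, all complex solutions for generic data can be computed with a number of arithmetic operations and univariate root extractions that is polynomial in the matrix size and the number of solutions. A randomized solver also achieves this for any fixed rank and any fixed number of long columns. The results extend to problems glued from independent solved blocks, with long columns counted after the blocks are contracted.

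## 1. Introduction

Suppose that an $m\times n$ matrix $X$ of rank $r$ is known only at the positions marked by a binary index matrix $W$. We look for $U\in\mathbb C^{r\times m}$ and $V\in\mathbb C^{r\times n}$ with

$$W\odot(X-U^TV)=0. \tag{1}$$

Jiang, Oskarsson and Åström [9] call $W$ *minimal* if it marks exactly $d=mr+nr-r^2$ entries and these determine a generic $X$ locally. Generic data then have a finite number $n_W$ of completions. Solvers for such problems drive their random sampling method for data with outliers.

Their solvers are assembled from smaller ones by *constructive extensions*, for which both the solver and the number of solutions can be inferred from those of the parts. They work out several extensions in ranks two and three. In their rank-two examples the number of solutions is multiplied by one, two or three. This raises three questions. Into which steps does a minimal problem split? Which steps have a closed form? Can a solver be produced automatically, at a cost governed by the true number of solutions?

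**Related work** Most of the theory of observation patterns concerns finiteness and uniqueness of completions [19, 11, 2, 20]. Columns with $r+1$ entries are the basic constraints in the analysis of [17]. Galois groups have been used to prove that particular solvers in vision are optimal [15], to decompose particular minimal problems [4], and to rule out closed forms for 3-connected planar Laman graphs [16].

The closest structural result is that of Esterov [5]. He showed that reduced irreducible sparse systems with generic coefficients have symmetric Galois group, and he classified the generic sparse systems that are solvable by radicals. That theory does not apply to (1), where only the constant terms are generic, but it is the model for Section 2. The irreducibility statement in Proposition 2.4 is of a known type [10, 7].

Our solver uses the standard technique of lifting a point to a curve by Newton iteration [6, 18]. Existing cost bounds involve Bézout numbers [18], degrees of intermediate varieties [6], or neighbouring mixed volumes [14]. In general these are not bounded in terms of the number of solutions. We show that inside a prime with $N$ solutions, the curves we need have degree at most $N^2$ in each coordinate.

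Our contributions are: (i) a decomposition of the short columns of every minimal problem into primes with symmetric Galois groups (Theorem 2.5); (ii) for at most $r+1$ long columns, a product formula for $n_W$ and an efficiently testable criterion for closed-form solvability (Theorems 2.6 and 3.1, Corollary 2.7); (iii) a solver for every minimal problem, whose cost is polynomial in its output when few columns are long (Theorem 3.4); and (iv) the resulting constructive extensions, for any rank and any number of independent blocks (Theorem 4.1).

The bound of $r+1$ long columns holds for the gluing examples in Figures 4 and 5 of [9], and for almost all sufficiently wide minimal problems. We do not classify problems with more long columns. Our solver bounds count exact operations and say nothing about numerical stability.

## 2. Decomposing the minimal problems

To treat glued problems later, we allow each column to be observed through fixed linear combinations of its entries.

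**Definition 2.1.** A *problem* $W$ of rank $r$ is a list of matrices $B_j\in\mathbb C^{m\times d_j}$ of full column rank, together with the equations

$$y_j=B_j^TU^Tv_j,\qquad j=1,\dots,n. \tag{2}$$

We normalize $U=[I_r\mid *]$, so that the unknown $p=(U,V)$ lies in $\mathbb C^d$. The problem is *minimal* if $\sum_j d_j=d$ and the $d$ entries of $y=(y_j)$ are algebraically independent polynomials in $p$.

For an index matrix, $B_j$ selects the observed rows of column $j$, and this is the notion of [9].

Let $k\subset\mathbb C$ be a finitely generated field containing the entries of the $B_j$. Numbers are *generic* if they are algebraically independent over $k$ and over all numbers chosen before. A point is generic on an irreducible variety if it lies on no proper subvariety defined over the algebraic closure of those numbers. If $y$ is generic, then every solution $p$ is generic over $k$. Hence the solutions are conjugate, and

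$$n_W=[K:F],\qquad K=k(p),\quad F=k(y).$$

By the Galois group of a finite extension we mean that of its normal closure.

In a minimal problem $d_j\ge r$. We call column $j$ *trivial*, *short* or *long* according as $d_j=r$, $d_j=r+1$ or $d_j>r+1$, and we write $t$ for the number of long columns. Trivial columns are solved linearly once $U$ is known. They affect neither $n_W$ nor the Galois group, so we delete them throughout Sections 2 and 3.

### 2.1. Primes

For a short column $j$, let $\lambda_j\in\mathbb P^r$ be the kernel of the $r\times(r+1)$ matrix $UB_j$. Given $U$, the column can be fitted exactly when

$$y_j\cdot\lambda_j=0. \tag{3}$$

Since $K/F$ is finite, partial derivatives with respect to the entries of $y$ extend to $K$. An element of $K$ is algebraic over the field generated by $k$ and some of these entries exactly when its derivatives with respect to the others vanish.

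**Definition 2.2.** Draw an arrow $j\to l$ between short columns if $\partial\lambda_j/\partial y_l\ne0$. The strongly connected components of this digraph are the *primes* of $W$.

Number the primes $S_1,\dots,S_q$ so that all arrows from $S_a$ end in $T_a=S_1\cup\dots\cup S_a$. Let $P_a$ consist of $T_a$ and the long columns. Let $k_a$ be the algebraic closure of $k(y_j:j\in P_a)$ in $K$. It contains the coordinates of $\lambda_j$ for $j\in T_a$, and $k_q=K$.

For a set $T$ of columns we write $\lambda_T=(\lambda_j)_{j\in T}$, and similarly $y_T$. Let $Z_a\subset(\mathbb P^r)^{S_a}$ be the smallest subvariety defined over $k_{a-1}$ that contains $\lambda_{S_a}$. For a subvariety $Z$ of a product, $Z^T$ denotes its projection to the factors in $T$.

**Lemma 2.3.** *The variety $Z_a$ is irreducible over $\mathbb C$ and has dimension $|S_a|$. Moreover, $\dim Z_a^T>|T|$ for every nonempty $T\subsetneq S_a$.*

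*Proof.* Irreducibility holds because $k_{a-1}$ is algebraically closed in $K$.

The field $k(U,v_l:l\in P_{a-1})$ is algebraically closed in $K$, so it contains $k_{a-1}$. Over this field the $y_j$, $j\in S_a$, are independent generic solutions of (3). Thus, for $T\subseteq S_a$, the pair $(\lambda_T,y_T)$ has transcendence degree $\dim Z_a^T+r|T|$ over $k_{a-1}$. By minimality, $y_T$ alone has transcendence degree $(r+1)|T|$.

It follows that $\dim Z_a^T-|T|$ is the transcendence degree of $\lambda_T$ over $k_{a-1}(y_T)$. This is zero exactly when no arrow leads from $T$ to $S_a\setminus T$, that is, when $T=\emptyset$ or $T=S_a$. $\square$

### 2.2. The curves of a prime

Let $Z\subset(\mathbb P^r)^M$ be irreducible of dimension $M$, and let $H_j$ be the hyperplane class of the $j$th factor, restricted to $Z$. We use three published results.

- **Positivity** [3, Theorem A]. For nonnegative integers $e_j$ with sum $M$, the number $\prod_jH_j^{e_j}$ is positive if and only if $\sum_{j\in T}e_j\le\dim Z^T$ for all $T$.
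- **The Khovanskii–Teissier inequality** [12, §1.6]. If $R$ is a product of $M-2$ of the classes $H_l$, then $(H_iH_jR)^2\ge(H_i^2R)(H_j^2R)$.
- **Uniform position** [1, Chapter III, §1]. The monodromy group of the hyperplane sections of an irreducible complex projective curve of degree $N$ is the symmetric group $\mathfrak S_N$.

**Proposition 2.4.** *Suppose that $\dim Z^T>|T|$ for all nonempty proper $T\subset\{1,\dots,M\}$, and put $N=H_1\cdots H_M$. Choose generic hyperplanes $y_1,\dots,y_M$, one in each factor, and let $\Gamma_i$ be the intersection of $Z$ with all but the $i$th. Then:*

*(a) $\Gamma_i$ is an irreducible curve, and the $i$th projection maps it birationally onto a curve of degree $N$.*

*(b) $H_j\cdot\Gamma_i\le N^2$ for every $j$.*

*(c) The Galois group of the $N$ points of $Z$ on all $M$ hyperplanes is $\mathfrak S_N$.*

*Proof.* (a) Positivity gives $N\ge1$. Let $Z^\circ$ be a dense open subset of $Z$ on which the fibres of each projection to $Z^T$ have dimension $M-\dim Z^T$. By Bertini's theorem, $\Gamma_i$ is reduced of pure dimension one, and each of its components meets $Z^\circ$.

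Let $Y$ be the space of tuples of hyperplanes $(y_j)_{j\ne i}$. Consider triples $(z,z',y)\in Z^\circ\times Z^\circ\times Y$ such that $z$ and $z'$ both lie on these hyperplanes. Divide them into strata according to the set $T=\{j:z_j=z'_j\}$. The pairs $(z,z')$ with a given $T$ form a set of dimension at most $2M-\dim Z^T$. Such a pair imposes one condition on $y_j$ if $j\in T$, and two otherwise. So the stratum has dimension at most

$$\dim Y+2-(\dim Z^T-|T|)-|T\cap\{i\}|. \tag{4}$$

For $T\ne\emptyset$ this is at most $\dim Y+1$. Hence, for generic $y$, the stratum $T=\emptyset$ is dense in the surface $\Gamma_i\times\Gamma_i$. That stratum is irreducible, being a bundle of products of projective spaces over an open subset of $Z\times Z$. Monodromy over $Y$ therefore permutes the components $\Gamma'\times\Gamma''$ of $\Gamma_i\times\Gamma_i$ transitively. It preserves the property $\Gamma'=\Gamma''$, so $\Gamma_i$ has only one component.

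If $z\ne z'$ and $z_i=z_i'$, then $T$ is proper and contains $i$, so (4) is at most $\dim Y$. For generic $y$ there are thus only finitely many such pairs. The $i$th projection of $\Gamma_i$ is therefore birational, and its image has degree $H_i\cdot\Gamma_i=N$.

(b) The case $j=i$ is clear. For $j\ne i$, put $R=\prod_{l\ne i,j}H_l$. The exponents of $H_i^2R$ on a set $T$ have sum at most $|T|$, unless $i\in T$ and $j\notin T$. In that case their sum is $|T|+1\le\dim Z^T$. Positivity gives $H_i^2R\ge1$, and so

$$H_j\cdot\Gamma_i=H_j^2R\le\frac{(H_iH_jR)^2}{H_i^2R}\le N^2.$$

(c) By (a) and uniform position, moving $y_i$ alone already produces every permutation. $\square$

We define the *multiplicity* $N_a$ of the prime $S_a$ to be the number $N$ for $Z=Z_a$.

### 2.3. Galois groups and the number of solutions

Put $F_a=k_a(y_j:j\notin P_a)$. This gives a tower

$$F\subseteq F_0\subseteq F_0(\lambda_{S_1})\subseteq F_1\subseteq F_1(\lambda_{S_2})\subseteq\dots\subseteq F_q=K. \tag{5}$$

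**Theorem 2.5.** *For every minimal problem, the extension $F_{a-1}(\lambda_{S_a})/F_{a-1}$ has degree $N_a$ and Galois group $\mathfrak S_{N_a}$. In particular, $N_1\cdots N_q$ divides $n_W$.*

*Proof.* The hyperplanes $y_j$, $j\in S_a$, are generic over $k_{a-1}$, and $\lambda_{S_a}$ is one of the points they cut out on $Z_a$. Lemma 2.3 and Proposition 2.4(c) give the claim over $k_{a-1}(y_{S_a})$. The field $F_{a-1}$ is purely transcendental over this field, so the degree and the group do not change. $\square$

The remaining steps of (5) disappear when there are few long columns.

**Theorem 2.6.** *If $t\le r+1$, then $F_a=F(\lambda_{T_a})$ for $0\le a\le q$. Consequently*

$$n_W=N_1N_2\cdots N_q.$$

*Proof.* Number the long columns $1,\dots,t$. Let $p'=(U,v_1,\dots,v_t)$ range over the open set where all $UB_j$ have rank $r$ and any $\min(r,t)$ of $v_1,\dots,v_t$ are independent. Consider the map

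$$g:p'\mapsto(y_1,\dots,y_t,\lambda_{T_a}).$$

We show that every nonempty fibre of $g$ is irreducible. Fixing $\lambda_{T_a}$ amounts to requiring that the column space of $U^T$ lie in the linear space

$$A=\{w\in\mathbb C^m:w^TB_j\lambda_j=0\text{ for all }j\in T_a\}.$$

If $t\le r$, consider the affine space

$$\{(w_1,\dots,w_r)\in A^r:B_j^Tw_j=y_j\text{ for }j\le t\}. \tag{6}$$

Let $U^T$ be the normalized basis of the span of the $w_j$, and define $v_j$ by $U^Tv_j=w_j$. This maps an open subset of (6) onto the fibre.

If $t=r+1$, each point of the fibre satisfies a relation $\sum c_jv_j=0$ with all $c_j\ne0$. Consider the vector space

$$\Big\{(w_j,c_j)_{j\le r+1}:w_j\in A,\ B_j^Tw_j=c_jy_j,\ \sum_jw_j=0\Big\}. \tag{7}$$

The same construction, now with $U^Tv_j=w_j/c_j$, maps an open subset of (7) onto the fibre. In both cases the fibre is irreducible.

For generic $p'$, it follows that $k(g(p'))$ is algebraically closed in $k(p')$. By (3), adjoining $y_j$ for $j\in T_a$ adds the same $r$ independent variables to both fields. The remaining $v_j$ are further independent variables. Hence $k(y_{P_a},\lambda_{T_a})$ is algebraically closed in $K$, and so it equals $k_a$. This proves the first claim, and the product formula follows from Theorem 2.5. $\square$

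**Corollary 2.7.** *Suppose that a solution of a minimal problem can be obtained from generic data by arithmetic, radicals and roots of polynomials of degree at most $D$, where $D\ge4$. Then $N_a\le D$ for all $a$. If $t\le r+1$, the converse holds. In particular, a problem with $t\le r+1$ is solvable by radicals if and only if every $N_a\le4$.*

*Proof.* Such a computation places $K$ inside a Galois extension of $F$ whose composition factors are cyclic or subquotients of $\mathfrak S_D$. By Theorem 2.5, the alternating group on $N_a$ letters is a subquotient of its Galois group. If $N_a\ge5$, this group is simple and nonabelian, so it is a subquotient of $\mathfrak S_D$. Thus $N_a\le D$. The converse follows from Theorem 2.6, and equations of degree at most four are solvable by radicals. $\square$

## 3. Minimal solvers

An *operation* is an arithmetic operation or zero test in $\mathbb C$, or the drawing of a generic number. A number drawn from a continuous distribution is generic with probability one. A *root extraction* returns the roots of a univariate polynomial. Polynomial bounds have absolute exponents, independent of $r$.

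We repeatedly use the following expansion. Let $p$ be generic with data $y$, let $i\in S_a$, and let $\eta\in\mathbb C^{r+1}$ be generic. Replace $y_i$ by $y_i+\tau\eta$ and keep the other data fixed. The Jacobian of (2) is invertible at $p$. Newton iteration therefore gives the solution $p(\tau)$ as a power series, to any order $h$, in $\mathrm{poly}(m,n,h)$ operations.

Elements of $k_{a-1}$ are constant along this branch. So $\lambda_{S_a}(\tau)$ stays on $Z_a$, and hence on the curve $\Gamma_i$ of Proposition 2.4. By (3),

$$\tau=-\frac{y_i\cdot\lambda_i}{\eta\cdot\lambda_i}. \tag{8}$$

Thus $\tau$ is a rational function of degree $N_a$ on $\Gamma_i$, and a local parameter at the starting point. In particular, $N_a$ is the degree of the curve traced by $\lambda_i$ when only $y_i$ moves. It does not depend on the numbering of the primes.

### 3.1. Computing the multiplicities

**Theorem 3.1.** *The primes of a minimal problem can be found in $\mathrm{poly}(m,n)$ operations, and whether $N_a\le D$ can be decided in $\mathrm{poly}(m,n,D)$ operations. For index matrices these are Monte Carlo algorithms with polynomial bounds on bit operations. Hence, for minimal index matrices with $t\le r+1$, solvability by radicals is decidable in randomized polynomial time, and $n_W$ is computable in randomized time $\mathrm{poly}(m,n,\max_aN_a)$.*

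*Proof.* Draw a generic $p$. The arrows of Definition 2.2 are read off from the inverse Jacobian of (2).

Fix $i\in S_a$. Let $\theta_1,\theta_2$ be affine coordinates of a generic linear map from the $i$th factor to $\mathbb P^2$. They map $\Gamma_i$ onto a plane curve of degree $N_a$. So $N_a\le D$ exactly when the $h=\binom{D+2}{2}$ monomials of degree at most $D$ in $\theta_1,\theta_2$ are linearly dependent on $\Gamma_i$. This happens exactly when their Wronskian with respect to $\theta_1$ vanishes identically.

The curve and this Wronskian are defined without $y_i$. The starting point lies on the generic hyperplane $y_i$, so it is generic on the curve, and it suffices to test the Wronskian there. Changing the local parameter to $\tau$ multiplies it by a nonzero factor. The test is therefore whether the $h\times h$ matrix formed by the first $h$ Taylor coefficients of the monomials is singular.

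For an index matrix, every number computed is a rational function over $\mathbb Q$ of the generic draws, given by a straight-line program of polynomial length. Zero tests for such programs take randomized polynomial time [8]. The last assertion follows from Theorem 2.6 and Corollary 2.7. $\square$

### 3.2. Exchanging one column

**Lemma 3.2.** *Let $p$ be generic, let $i\in S_a$, and let $y_i^*$ be a further generic vector. The $N=N_a$ points of $\Gamma_i$ on the hyperplane $y_i^*$ can be computed with $\mathrm{poly}(m,n,N)$ operations and one root extraction of degree $N$.*

*Proof.* Draw a generic $\kappa$ and put $\eta=(y_i^*-y_i)/\kappa$. Then $\eta$ and $\kappa$ are jointly generic, and the required points form the fibre $\tau=\kappa$ of (8).

Let $\theta$ be a ratio of two generic linear forms in $\lambda_i$. By Proposition 2.4(a), it has degree $N$ on $\Gamma_i$ and separates the points of a generic fibre of $\tau$. So $\tau$ and $\theta$ generate the function field, and they satisfy an irreducible relation $G(\tau,\theta)=0$ of degree $N$ in each variable. Any polynomial of this bidegree has at most $2N^2$ poles on the normalization of $\Gamma_i$. We therefore find $G$, up to scale, by solving the linear equations which say that it vanishes to order $2N^2+1$ at the starting point.

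Next let $\xi$ be an affine coordinate of some $\lambda_j$, $j\in S_a$. It has at most $N^2$ poles by Proposition 2.4(b). We seek polynomials $G_1,G_2$, of degree at most $2N$ in $\tau$ and less than $N$ in $\theta$, such that

$$G_1(\tau,\theta)-\xi\,G_2(\tau,\theta)=O(\tau^{4N^2}). \tag{9}$$

There are $4N^2+2N$ unknown coefficients, so a nonzero solution exists. The left side has at most $2N^2+N(N-1)+N^2<4N^2$ poles, so it vanishes identically. Since $1,\theta,\dots,\theta^{N-1}$ are independent over $\mathbb C(\tau)$, the function $G_2$ is nonzero. Thus $\xi=G_1/G_2$.

These polynomials were computed from $p$, $\eta$ and $\theta$ alone, and $\kappa$ is generic over them. So $G(\kappa,\theta)$ has $N$ distinct roots, and no $G_2$ vanishes at them. Evaluating the quotients at these roots gives the points. $\square$

### 3.3. Assembling the solver

For generic $y$, let $\Phi_a(y)$ be the set of $(U,(v_j)_{j\in P_a})$ that fit the columns in $P_a$ and for which all $UB_j$ have rank $r$. It is the generic fibre of a dominant map from a smooth irreducible variety. So it is smooth as a scheme, its dimension is the number $e$ of short columns outside $T_a$, and every component contains a point that is generic over $k$.

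On each component, $\lambda_{T_a}$ is constant. Let $\Sigma_a(y)$ be the set of these values. They are conjugate over $k(y_{P_a})$, so $|\Sigma_a(y)|\le n_W$. Put

$$\beta=\binom{r(m+t)}{rt}.$$

**Lemma 3.3.** *Given $\sigma\in\Sigma_a(y)$, one can list generic points on the components of $\Phi_a(y)$ with value $\sigma$, at least one on each and at most $\beta$ in all. This takes $\mathrm{poly}(m,n,\beta)$ operations and one root extraction, and succeeds with probability at least $7/8$. If $t\le r+1$, there is only one such component, and $\mathrm{poly}(m,n)$ operations always suffice.*

*Proof.* If $t\le r+1$, take a generic point of (6) or (7), and then solve linearly for $v_j$, $j\in T_a$.

In general, take $U$ and the long $v_j$ as unknowns. Impose the equations of the long columns and the equations $UB_j\sigma_j=0$ for $j\in T_a$. Where all $UB_j$ have rank $r$, the vectors $v_j$ with $j\in T_a$ are regular functions of $U$. There the equations define a closed subscheme of $\Phi_a(y)$ supported on the required components. Since $\Phi_a(y)$ is smooth, this subscheme is their reduced union.

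Add $e$ generic affine equations. They cut each component transversally in a nonempty set of generic points. Replace all equations by generic linear combinations, as many as there are unknowns. The points remain nonsingular solutions of the resulting square system, which has bidegree $(1,1)$ and bihomogeneous Bézout number at most $\beta$.

By [18, Proposition 5], a univariate parametrization of all nonsingular solutions of such a system is found, with probability at least $7/8$, in a number of operations polynomial in its size and Bézout number. Extract the roots, and discard the points that violate the original equations or the rank conditions. $\square$

A failed run of [18] returns nothing or a parametrization of smaller degree. Its failure probability can therefore be reduced by repetition.

**Theorem 3.4.** *Let $W$ be a minimal problem with generic data.*

*(a) With probability at least $3/4$, all solutions are found using $\mathrm{poly}(m,n,n_W,\beta)$ operations and root extractions of degree at most $\max(n_W,\beta)$.*

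*(b) If $t\le r+1$, all solutions are found using $\mathrm{poly}(m,n,n_W)$ operations and root extractions, and one solution is found using $\mathrm{poly}(m,n,\max_aN_a)$. Only roots of polynomials of degrees $N_1,\dots,N_q$ are extracted.*

*Proof.* Compute the primes and multiplicities by Theorem 3.1. We then compute $\Sigma_0(y),\dots,\Sigma_q(y)$ in turn. The first set consists of the empty tuple.

Given $\sigma\in\Sigma_{a-1}(y)$, apply Lemma 3.3 and treat each listed point as follows. Complete it by generic vectors $v_j$, $j\notin P_{a-1}$. This gives a generic point $p$ whose data agree with $y$ on $P_{a-1}$, and whose other data are independent of $y$. The variety $Z_a$ belonging to $p$ is the closure of the image, under $\lambda_{S_a}$, of the component of $\Phi_{a-1}(y)$ that we started on.

Now replace the current data of the columns $i\in S_a$ by the target data $y_i$, one column at a time. For each exchange, Lemma 3.2 returns the $N_a$ points of $Z_a$ on the new hyperplanes. Each such point $z$ is generic on $Z_a$ over the algebraic closure of $k(y_{P_{a-1}})$, so it lies in the image of our component. By (3), $(\sigma,z)\in\Sigma_a(y')$, where $y'$ denotes the new data.

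To continue, choose one such $z$, lift $(\sigma,z)$ by Lemma 3.3, and complete one of the resulting points by generic vectors $v_j$. The variety $Z_a'$ of the new point contains $z$, is defined over the same algebraically closed field as $Z_a$, and is irreducible of the same dimension. So $Z_a'=Z_a$, and the next exchange can be made.

The last exchange returns all points of $Z_a$ on the target hyperplanes. Every component of $\Phi_a(y)$ lies over a component of $\Phi_{a-1}(y)$, and we have treated each of the latter. Hence we obtain all of $\Sigma_a(y)$, and we remove duplicates. Finally, Lemma 3.3 applied to $\Sigma_q(y)$ lists the finite set $\Phi_q(y)$ of solutions.

There are $O(n\,n_W\beta)$ calls to the two lemmas. Repeating the $h$th call to [18] $O(\log(h+1))$ times keeps the total failure probability below $1/4$. This proves (a). If $t\le r+1$, each lift is a single point found by linear algebra. Keeping only one value at each stage then yields one solution, which proves (b). $\square$

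## 4. Constructive extensions for block patterns

Let $W$ be a minimal index matrix. A *block* is a minimal index matrix $W_b\le W$ on a set of rows $I_b$ and a set of columns $J_b$. Blocks may contain any number of long columns.

For generic $U$, let $\Lambda_b$ be the space of vectors in $\ker U$ supported on $I_b$. It has dimension $|I_b|-r$. We call the blocks $W_1,\dots,W_s$ *independent* if the sum $L=\Lambda_1+\dots+\Lambda_s$ is direct. This holds, for example, if each block shares at most $r$ rows with the union of the preceding ones.

To contract the blocks, let $k=\mathbb Q(L)$ be the field of definition of $L$, and put $\bar m=m-\dim L$. Choose an $\bar m\times m$ matrix $\Pi$ over $k$ with kernel $L$, so that $U=\bar U\Pi$. Let $B_j$ be a maximal independent set among the columns of $\Pi$ indexed by the observed rows of column $j$. These matrices define the *contracted problem* $\bar W$.

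**Theorem 4.1.** *For independent blocks, $\bar W$ is minimal and*

$$n_W=n_{\bar W}\,n_{W_1}\cdots n_{W_s}.$$

*For generic data, every choice of block solutions extends in exactly $n_{\bar W}$ ways, and the extensions are found by applying Theorem 3.4 to $\bar W$. If $\bar W$ has at most $r+1$ long columns, then $n_{\bar W}$ is the product of its multiplicities. In that case $W$ is solvable by radicals if and only if all blocks are and no multiplicity exceeds four.*

*Proof.* The generic fibre of the map $\ker U\mapsto L$ is an open subset of the Grassmannian of subspaces containing $L$. So $\bar U$, once normalized, is generic over $k$.

Write $x_W$ for the observed entries of $W$. The data $y$ of $\bar W$ are some of these entries, and the others are $k$-linear combinations of them. Thus $K$ is algebraic over $k(y)=k(x_W)$. It has transcendence degree $d-r\dim L$ over $k$.

If column $j$ has $d_{jb}$ entries in block $b$, these satisfy $d_{jb}-r$ independent relations from $\Lambda_b$. Summed over $j\in J_b$, this gives $r\dim\Lambda_b$ relations, because $W_b$ is minimal. Within a column, relations from different blocks are independent. So $y$ has at most $d-r\dim L$ entries. It is therefore a transcendence basis, and $\bar W$ is minimal.

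Let $K_b=\mathbb Q(x_{W_b},\Lambda_b)$ be the field generated by a solution of block $b$. Apply the preceding argument to the first $b-1$ blocks, with sum $L'$. No nonzero vector of $L'$ is supported on $I_b$, so the resulting transcendence basis can be chosen to contain $x_{W_b}$. Hence $\mathbb Q(x_W,L')=E(x_{W_b})$ for a field $E$ over which $x_{W_b}$ is algebraically independent.

The field $K_b$ is purely transcendental over $\mathbb Q$ and algebraically independent of $E$, so the two are linearly disjoint. Adjoining $\Lambda_b$ therefore multiplies the degree by exactly $n_{W_b}$. Thus $[k(x_W):\mathbb Q(x_W)]=\prod_b n_{W_b}$, which gives the formula. It also shows that all choices of block solutions are conjugate, so each yields a generic instance of $\bar W$. The last claims follow from Theorem 2.6 and Corollary 2.7. $\square$

After contraction, the rows of a block span only $r$ dimensions. A column is therefore not long in $\bar W$ if it lies in one block and has at most one further entry. Nor is it long if all its entries lie in two blocks that share $r-1$ rows. This gives constructive extensions with arbitrarily many blocks in every rank.

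Moreover, $\sum_j(d_j-r)=r(\bar m-r)$, so $t\le r(\bar m-r)/2$. The examples in Figures 4 and 5 of [9] have $r=2$ and $\bar m\le5$, or $r=3$ and $\bar m\le5$. All of them satisfy $t\le r+1$.

## 5. Examples

**Wide matrices** The next result shows that for fixed $r$ and $n/m^{r+2}\to\infty$, almost all minimal problems have no long column.

**Proposition 5.1.** *Let $e=r(m-r)<n$. Among the minimal $m\times n$ index matrices, the fraction with a long column is at most $(r+1)e^2\binom mr/(n-e)$.*

*Proof.* A minimal index matrix has at most $e$ nontrivial columns. Suppose that column $j$ is long. Fix a set $I$ of $r+1$ of its observed rows, and a row $i\in I$. Delete the entry $(i,j)$, and replace any trivial column $l$ by a short column on $I$.

The result is minimal. Indeed, let $E$ be generated by the remaining entries outside column $l$. The deleted entry is transcendental over $E$ and lies in $E(\lambda_l)$, so $\lambda_l$ traces a curve over $E$. A generic hyperplane through $\lambda_l$ meets this curve in finitely many points. Hence the $r+1$ entries of $y_l$ are independent over $E$.

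There are at least $n-e$ choices of $l$. Conversely, the move is undone by specifying $l$, $j$, $i$ and the old rows of $l$, which can be done in at most $e^2(r+1)\binom mr$ ways. $\square$

**Patterns without smaller blocks** For a set $T$ of columns, let $R(T)$ be the set of rows in which they have observations.

**Proposition 5.2.** *Let $W$ be a minimal index matrix whose columns are all short. If no nonempty proper set $T$ of columns satisfies $|T|=r(|R(T)|-r)$, then $W$ has a single prime and Galois group $\mathfrak S_{n_W}$.*

*Proof.* Independence of the entries gives $|T|\le r(|R(T)|-r)$ for nonempty $T$, and by assumption the inequality is strict for proper $T$. Let $\rho(T)$ be the dimension of the span of the vectors $B_j\lambda_j$, $j\in T$. Fixing $\lambda_T$ confines $\ker U$ to the subspaces containing this span, so $\lambda_T$ has transcendence degree $r\rho(T)$.

Lovász [13] proved that the sections of a family of subspaces by a generic hyperplane span a space of dimension $\min\sum_\alpha(\delta_\alpha-1)$. Here the minimum is over partitions of the family, and $\delta_\alpha$ is the dimension spanned by part $\alpha$. Applying this once for each of the $r$ rows of $U$ gives

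$$\rho(T)=\min\sum_\alpha\big(|R(T_\alpha)|-r\big),$$

with the minimum over partitions of $T$. So $r\rho(T)>|T|$ for nonempty proper $T$. By Lemma 2.3, $S_1$ contains every column, and Theorems 2.5 and 2.6 apply. $\square$

**Wheels** Let $r=2$ and $N\ge2$. Use rows and columns $0,1,\dots,N+1$, and read the nonzero indices cyclically. Column $0$ has an entry $h_i$ in each row $i\ge1$. Column $i\ge1$ has entries $a_i,b_i,c_i$ in rows $0,i,i+1$.

Choose coordinates with $v_0=(1,0)$, $u_0=(s,0)$, $u_i=(h_i,w_i)$ and $w_1=1$. Column $i$ then gives

$$\frac{w_{i+1}}{w_i}=\frac{c_is-a_ih_{i+1}}{b_is-a_ih_i}.$$

So the solutions correspond to the nonzero roots $s$ of

$$\prod_i\Big(1-\frac{c_i}{a_ih_{i+1}}s\Big)-\prod_i\Big(1-\frac{b_i}{a_ih_i}s\Big).$$

After division by $s$, this is a polynomial of degree $N$ with algebraically independent coefficients. The problem is therefore minimal, with $N$ solutions and Galois group $\mathfrak S_N$. It has at most one long column and no proper intermediate field, so one of its primes has multiplicity $N$.

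Bordering the matrix with $r-2$ fully observed rows and columns gives, by a Schur complement, an equivalent problem of rank $r$ with $t\le r-1$. Thus every multiplicity occurs in every rank $r\ge2$. By Corollary 2.7, no finite library of minimal solvers, combined by arithmetic and radicals, solves all minimal problems of such a rank.

Finally, take the wheel with $N=2$ and add two rows, observed in columns $\{0,1\}$ and $\{2,3\}$. There are still two solutions, but no column is short. After bordering, $t=r+2$. So the bound in Theorem 2.6 cannot be raised.

## 6. Conclusion

For minimal problems with at most $r+1$ long columns, counted after contracting independent blocks, the primes determine the number of solutions and the existence of a closed form relative to those blocks. They also yield a solver whose operation count is polynomial in its output. With more long columns, the primes still give divisors of $n_W$ and obstructions to closed forms, and the solver still applies at an extra cost polynomial in $\beta$. We have not determined the remaining steps of the tower (5) in that case, nor whether the dependence on $\beta$ can be removed.
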